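\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\Lx}{\Lambda^{x}}
\newcommand{\Ly}{\Lambda^{y}}
\newcommand{\Sx}{\Sigma^{x}}
\newcommand{\Sy}{\Sigma^{y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mus}{\mu_{\mathrm{s}}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\DeclareMathOperator{\tr}{tr}

\title{A Shift-Invariance Proof of the Filter and Smoother Equations\\
for Conditional Gaussian Nonlinear Systems}
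\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
In a conditional Gaussian nonlinear system (CGNS), the hidden variables enter only the
drift, and do so linearly, while every coefficient may depend nonlinearly on the observed
path. We give a short proof that the filter of such a system is Gaussian and obeys the
Liptser--Shiryaev equations. Each solution of the adjoint error equation produces a shift
of the hidden state and the noise that changes neither the observed path nor the model
equations. By uniqueness in law, the Girsanov density of this shift has conditional mean
one given the observations. This identity says that the filter error has a Gaussian
Laplace transform. No Bayes formula, innovation theorem, general filtering equation, or
time discretization is used. We assume time integrability of the coefficients along each
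path, a nondegenerate Lipschitz observation noise coefficient, and a conditionally
Gaussian initial hidden state. The noises may be correlated, and no moment conditions are
needed. If the initial conditional covariance is positive definite, the same calculation
also gives the smoother and an exact backward sampler on a finite time interval.
\end{abstract}

\section{Introduction}\label{sec:intro}

Models of turbulent flows, climate variability, and other multiscale phenomena are
usually observed through only some of their variables. Data assimilation seeks the
conditional law of the others. Filtering conditions on the record available so far,
smoothing conditions on the complete record, and conditional sampling draws whole hidden
trajectories. For linear models, the Kalman--Bucy filter \cite{KB} and the
Rauch--Tung--Striebel smoother \cite{RTS} give the answers in closed form. Conditional
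Gaussian nonlinear systems (CGNSs) keep these closed forms while allowing intermittent and
strongly non-Gaussian dynamics, which explains their wide use \cite{CM}.

The basic theorem on CGNSs is due to Liptser and Shiryaev \cite{Lip,LS}. Their proof has
two stages. A Bayes formula on path space first shows that the posterior is Gaussian. The
general nonlinear filtering equation is then applied to the first two moments and closed
by Gaussian identities. Later work relaxed the hypotheses \cite{KM} and admitted
non-Gaussian initial data \cite{HP,Hara}; in discrete time, moment conditions are known to
be unnecessary \cite{CKS}. Andreou and Chen \cite{AC} quote the first stage from
\cite{LS}, and replace the second by an Euler--Maruyama discretization and a formal
passage to the limit. They treat smoothing and sampling in the same way. Among recent
approaches, Bugini, Friz, L\^e, and Zhang \cite{BFLZ} develop a rough path version of the
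theory. Kurisaki \cite{Kur} derives the filter and smoother together for deterministic
coefficients and independent noises, using the Kallianpur--Striebel formula, a
discretization, and Malliavin calculus.

This paper proves the main theorem of \cite{AC}, the filter theorem
\cite[Theorem 2.2]{AC}, in a single stage that includes Gaussianity. We define $\mu$ and
$R$ by the proposed filter equations and let $e=y-\mu$ be the difference between the
hidden state and the proposed mean. If $p$ solves the adjoint of the equation for $e$,
then shifting the hidden state by $Rp$ can be compensated exactly by a shift of the noise,
with the observed path held fixed. The density of this shift is
\[
\exp\big(p(t)\cdot e(t)-\tfrac12\,p(t)\cdot R(t)p(t)\big).
\]
The observations have the same law before and after the shift, so this density has
conditional mean one. Since $p(t)$ is arbitrary, $e(t)$ is conditionally
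$\cN(0,R(t))$. Conditional Gaussianity at several times \cite[Theorem 2.1]{AC} is a
corollary. For a positive definite initial covariance, a forcing term in the equation for
$p$ gives the smoother and the backward sampler \cite[Theorems 2.3 and 3.3]{AC}. Our
hypotheses, (A1)--(A4) below, are implied by those of \cite{AC}.

Beyond It\^o's product rule and elementary facts about differential equations, we use two
textbook results: Girsanov's theorem for shifts of bounded energy, and It\^o's theorem on
Lipschitz equations. Neither concerns filtering. The proof is therefore not
martingale-free in a literal sense, but Girsanov's theorem also underlies the Gaussianity
theorem quoted in \cite{AC}.

Several ingredients have earlier sources. The adjoint equation comes from the duality of
Kalman and Bucy \cite{KB}. For deterministic coefficients, our shifts correspond to the
orthogonal complement of the observations in the complementary models of Weinert and Desai
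\cite{WD}, and our backward noise is familiar from stochastic realization theory
\cite{BLP}. Obtaining identities from Girsanov perturbations is Bismut's method
\cite{Bis}; see \cite{BM} for the calculus of variations applied to conditional laws.
Kurtz and Ocone \cite{KO} use uniqueness for the underlying process to characterize
filters. What we have not found in earlier work is the use of adapted shifts that fix the
observed path to read off the posterior of a CGNS.

Section \ref{sec:model} states the assumptions and the filter and smoother theorems.
Section \ref{sec:sampling} concerns sampling, Section \ref{sec:case} checks the
assumptions for a climate model, and Section \ref{sec:conclusion} concludes. The main
proofs are in the Appendix. Sections \ref{app:lemmas} and \ref{app:filter} contain the
whole proof of the filter theorem.

\section{The Conditional Gaussian Framework}\label{sec:model}

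\subsection{Basic Concepts}

Fix $T<\infty$ and a stochastic basis $(\Omega,\cF,\{\cF_t\},\PP)$ satisfying the usual
conditions. Filtering on an infinite horizon reduces to this case by restriction. Let
$\cC=C([0,T];\RR^k)$. A \emph{nonanticipative functional} is a Borel function $g$ on
$[0,T]\times\cC$ with $g(t,z)=g(t,z(\cdot\wedge t))$. For the observed process $x$, let
$\cF^x_t$ be the $\sigma$-algebra generated by $x(s)$, $s\le t$, and the null sets.
Conditional laws are regular conditional distributions, and Gaussian laws may be
degenerate. We write $|\cdot|$ for the Euclidean and operator norms, and a prime for the
derivative of an absolutely continuous function of time.

\subsection{The Model Equations}

A CGNS is a continuous adapted process $(x,y)$ in $\RR^k\times\RR^l$ satisfying
\begin{align}
\rd x&=(\Lx y+f^x)\,\rd t+\Sx\,\rd W,\label{eq:x}\\
\rd y&=(\Ly y+f^y)\,\rd t+\Sy\,\rd W.\label{eq:y}
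\end{align}
Here $W$ is a standard multidimensional $\{\cF_t\}$-Wiener process, and the six
coefficients are nonanticipative functionals evaluated at $(t,x)$. The two noise sources
of \cite{AC} are stacked in $W$, so that $\Sx=(\Sx_1\ \Sx_2)$ and $\Sy=(\Sy_1\ \Sy_2)$.
We work with real variables. Remark \ref{rmk:complex} covers complex ones.

\subsection{Assumptions and Conditional Gaussianity}

Put $S=\Sx(\Sx)^\top$. We assume the following.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item For every $z\in\cC$, the functions $\Ly,f^y$ are integrable on $[0,T]$, and
$\Lx,f^x,\Sx,\Sy$ are square integrable.
\item For every $z\in\cC$, the matrix $S(t,z)$ is invertible and
$\sup_{t\le T}|S(t,z)^{-1}|<\infty$.
\item There is a constant $L$ such that, for all $t$ and all $z,w\in\cC$,
\[
|\Sx(t,z)-\Sx(t,w)|\le L\sup_{s\le t}|z(s)-w(s)|,\qquad
|\Sx(t,z)|\le L\Big(1+\sup_{s\le t}|z(s)|\Big).
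\]
\item Given $x(0)$, the law of $y(0)$ is $\cN(\mu_0,R_0)$, where $\mu_0$ and
$R_0\succeq0$ are Borel functions of $x(0)$.
\end{enumerate}
Assumptions (A1), (A2), and (A3) follow respectively from conditions (1), (5), and (3) of
\cite{AC}, and (A4) is the initial condition used there. The other ten numbered conditions
of \cite{AC} are not needed.

\begin{thm}[\textbf{Conditional Gaussianity}]\label{thm:gauss}
Let $(x,y)$ solve \eqref{eq:x}--\eqref{eq:y} under (A1)--(A4). For
$0\le t_1<\dots<t_n\le t\le T$, the conditional law of $(y(t_1),\dots,y(t_n))$ given
$\cF^x_t$ is almost surely Gaussian.
\end{thm}

\begin{proof}
We use Theorem \ref{thm:filter} below, whose proof does not rely on the present statement.
Adjoin to $y$ the hidden variables $y^{(j)}(s)=y(s\wedge t_j)$. They satisfy
\[
\rd y^{(j)}=\mathbf 1_{\{s\le t_j\}}\big[(\Ly y+f^y)\,\rd s+\Sy\,\rd W\big],
\qquad y^{(j)}(0)=y(0).
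\]
The enlarged system is again a CGNS satisfying (A1)--(A4), with a singular initial
covariance. Apply Theorem \ref{thm:filter} to it at time $t$.
\end{proof}

\subsection{The Filter and Smoother Posterior Distributions}

Define
\begin{equation}\label{eq:CAB}
C=\Sy(\Sx)^\top S^{-1},\qquad A=\Ly-C\Lx,\qquad B=\Sy(\Sy)^\top-CSC^\top .
\end{equation}
The matrices $A$ and $B$ are those of \cite{AC}, where $S$ is written $\Sx\circ\Sx$ and
the filter statistics $\mu,R$ carry a subscript f.

\begin{thm}[\textbf{Filter Equations}]\label{thm:filter}
Let $(x,y)$ solve \eqref{eq:x}--\eqref{eq:y} under (A1)--(A4). With the gain
$K=C+R(\Lx)^\top S^{-1}$, the equations
\begin{align}
\rd\mu&=(\Ly\mu+f^y)\,\rd t+K\big(\rd x-(\Lx\mu+f^x)\,\rd t\big),
&\mu(0)&=\mu_0,\label{eq:mu}\\
R'&=\Ly R+R(\Ly)^\top+\Sy(\Sy)^\top-K\big(\Sx(\Sy)^\top+\Lx R\big),
&R(0)&=R_0,\label{eq:R}
\end{align}
have a unique continuous solution on $[0,T]$, which is adapted to $\{\cF^x_t\}$. For each
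$t$, the conditional law of $y(t)$ given $\cF^x_t$ is almost surely $\cN(\mu(t),R(t))$.
If $R_0$ is positive definite, then so is $R(t)$ for all $t\in[0,T]$.
\end{thm}

The proof is in Section \ref{app:filter}. For smoothing, \cite{AC} assumes
$\inf_{t\le T}\det R(t)>0$ almost surely. By Theorem \ref{thm:filter}, this is the same as
positive definiteness of $R_0$.

\begin{thm}[\textbf{Smoother Equations}]\label{thm:smoother}
In the setting of Theorem \ref{thm:filter}, suppose that $R_0$ is almost surely positive
definite. For each $t$, the conditional law of $y(t)$ given $\cF^x_T$ is almost surely
$\cN(\mus(t),\Rs(t))$, where $\mus$ and $\Rs$ are the unique continuous solutions of
\begin{align}
\rd\mus&=\big(\Ly\mus+f^y+BR^{-1}(\mus-\mu)\big)\rd t
+C\big(\rd x-(\Lx\mus+f^x)\,\rd t\big),\label{eq:mus}\\
\Rs'&=(A+BR^{-1})\Rs+\Rs(A+BR^{-1})^\top-B,\label{eq:Rs}
\end{align}
with terminal values $\mus(T)=\mu(T)$ and $\Rs(T)=R(T)$.
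\end{thm}

The proof is in Section \ref{app:smoother}. Equation \eqref{eq:mus} is to be integrated
over $[t,T]$. Its only stochastic integral is the ordinary It\^o integral $\int C\,\rd x$,
whose integrand is adapted. Changing all signs gives the backward-arrow form in \cite{AC}.

\begin{rmk}[\textbf{Complex Variables}]\label{rmk:complex}
The formulas of \cite{AC} are written for complex variables, with the normalization
$\EE[W(t)W(t)^\dagger]=tI$ and with Gaussian laws specified by a mean and a Hermitian
covariance, that is, circularly symmetric ones. Replace vectors and matrices by
\[
v\mapsto\sqrt2\begin{pmatrix}\operatorname{Re}v\\ \operatorname{Im}v\end{pmatrix},\qquad
M\mapsto\begin{pmatrix}\operatorname{Re}M&-\operatorname{Im}M\\
\operatorname{Im}M&\operatorname{Re}M\end{pmatrix}.
\]
This respects sums, products, and inverses, and turns $\dagger$ into $\top$. It turns $W$
into a standard real Wiener process, and a complex Gaussian law into the real one with the
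corresponding mean and covariance. The real equations preserve matrices of the displayed
form. Hence all our theorems hold for complex variables, with $\dagger$ in place of
$\top$.
\end{rmk}

\section{Conditional Sampling of the Hidden Trajectory}\label{sec:sampling}

The smoother describes the hidden state at one time. The next result describes the whole
hidden path. Its equation is that of \cite[Theorem 3.3]{AC}, in integrated form.

\begin{thm}[\textbf{Backward Sampling}]\label{thm:sampler}
Keep the assumptions of Theorem \ref{thm:smoother}. Let $\xi\sim\cN(0,I_l)$, a standard
Wiener process $\widehat W$ in $\RR^l$, and $x$ be independent. Let $\hat y$ be the
continuous solution of
\begin{equation}\label{eq:sampler}
\begin{aligned}
\hat y(t)={}&\mu(T)+R(T)^{1/2}\xi
-\int_t^T\big(\Ly\hat y+f^y+BR^{-1}(\hat y-\mu)\big)\rd s\\
&-\int_t^TC\big(\rd x-(\Lx\hat y+f^x)\,\rd s\big)
+\int_0^{T-t}B(T-r,x)^{1/2}\,\rd\widehat W(r).
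\end{aligned}
\end{equation}
Then, given $\cF^x_T$, the paths $\hat y$ and $y$ have the same law.
\end{thm}

This is proved together with Theorem \ref{thm:smoother} in Section \ref{app:smoother}.

\section{Case Study: A Triad Model with Unbounded Coupling}\label{sec:case}

The reduced climate model of \cite[Section 4]{AC} has $k=1$, $l=2$, and
\begin{gather*}
\Lx=\big(L_{12}+I_{12}x,\ L_{13}+I_{13}x\big),\qquad f^x=\gamma_1x-cx^3+\phi_1(t),\\
\Sx=\Big(\sigma_1,\ \tfrac{\sigma_2}{\gamma_2}(L_{12}-I_{12}x),\
\tfrac{\sigma_3}{\gamma_3}(L_{13}-I_{13}x)\Big),\qquad
\Sy=\frac1{\sqrt\varepsilon}\begin{pmatrix}0&\sigma_2&0\\0&0&\sigma_3\end{pmatrix},\\
\Ly=\begin{pmatrix}-\gamma_2/\varepsilon&L_{23}\\-L_{23}&-\gamma_3/\varepsilon\end{pmatrix},
\qquad
f^y=\begin{pmatrix}\phi_2(t)-L_{12}x-I_{12}x^2\\ \phi_3(t)-L_{13}x-I_{13}x^2\end{pmatrix}.
\end{gather*}
Here $x=x(t)$, the constants $c,\varepsilon,\gamma_2,\gamma_3,\sigma_j$ are positive, and
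we take the forcings $\phi_j$ to be continuous. The coupling terms cancel in the inner
product of $(x,y)$ with the drift, so this product is at most a constant times
$1+x^2+|y|^2$. The noise grows linearly, and the usual Lyapunov test gives a global
solution.

If $I_{12}\neq0$, then $\Lx$ is unbounded, and condition (2) of \cite{AC} fails.
Assumptions (A1)--(A3) hold nevertheless: the coefficients are continuous,
$S\ge\sigma_1^2$, and $\Sx$ is affine. Our theorems therefore apply to this model for
initial data satisfying (A4), with $R_0$ positive definite for smoothing and sampling.

\section{Conclusion}\label{sec:conclusion}

The Riccati equation of a CGNS produces shifts of the hidden state that the observations
cannot detect. Under (A1)--(A4), these shifts determine the Laplace transform of the
filter. When $R_0$ is positive definite, they also determine the smoother and the law of
the whole hidden path. The posterior never has to be normalized, differentiated in time,
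or approximated. The Lipschitz condition enters only through uniqueness in law for the
model itself.

\appendix
\section{Appendix}

\subsection{Preliminary Facts and Lemmas}\label{app:lemmas}

We use the following standard facts.
\begin{itemize}[leftmargin=2.4em]
\item[\textbf{(G)}] \emph{Girsanov's theorem} \cite[Theorem 3.5.1 and Corollary
3.5.13]{KS}. Let $\rho>0$ be $\cF_0$-measurable with mean one, and let $h$ be progressive
with $\int_0^T|h|^2\rd t$ bounded by a constant. Then
$\rho\exp(\int_0^Th\cdot\rd W-\frac12\int_0^T|h|^2\rd t)$ is the density of a probability
measure $\QQ$ equivalent to $\PP$. This measure equals $\rho\,\PP$ on $\cF_0$, and
$W-\int_0^\cdot h\,\rd t$ is an $\{\cF_t\}$-Wiener process under $\QQ$.
\item[\textbf{(I)}] \emph{It\^o's theorem} \cite[Sections V.10--V.11]{RW}. Under (A3), for
any Wiener process $V$ and any $\cF_0$-measurable initial value, the equation
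$\rd X=\Sx(t,X)\,\rd V$ has a unique solution. The joint law of the solution, $V$, and any
$\cF_0$-measurable vector containing $X(0)$ depends only on the law of that vector. A
process with the same initial value that solves the equation up to a stopping time agrees
with $X$ up to that time.
\item[\textbf{(L)}] \emph{Linear equations.} If $G$ is an integrable matrix function and
$g$ is continuous, then $\rd v=Gv\,\rd t+\rd g$ has exactly one continuous solution with a
prescribed initial or terminal value. It is the limit of the Picard iterates, and depends
linearly and continuously on that value and $g$.
\end{itemize}

Assumptions (A1)--(A4) are in force from now on. Observe that
$|(\Sx)^\top S^{-1}|^2=|S^{-1}|$ and that $(\Sx)^\top S^{-1}\Sx$ is an orthogonal
projection. Hence, along every path, $C$ and $C\Sx$ are square integrable, and so are $K$
and $K\Sx$ wherever $R$ is bounded. This makes all the integrals below well defined.

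The first lemma solves the filter equations, without yet relating them to the posterior.

\begin{lem}[\textbf{Solvability and the Error Equation}]\label{lem:riccati}
Equations \eqref{eq:mu}--\eqref{eq:R} have a unique continuous solution. The process $\mu$
is adapted to $\{\cF^x_t\}$, and $R$ is a nonanticipative functional. The matrix $R(t)$ is
positive semidefinite, and positive definite if $R_0$ is. With
\[
e=y-\mu,\qquad F=\Ly-K\Lx,\qquad N=\Sy-K\Sx,
\]
we have
\begin{gather}
\Lx R+\Sx N^\top=0,\label{eq:gain}\\
R'=FR+RF^\top+NN^\top,\label{eq:lyap}\\
\rd e=Fe\,\rd t+N\,\rd W.\label{eq:err}
\end{gather}
\end{lem}

\begin{proof}
Fix a path. The right side of \eqref{eq:R} is a quadratic polynomial in $R$ with
integrable coefficients. Picard iteration gives a unique maximal solution, which depends
on the path in a Borel and nonanticipative way. It is symmetric, since its transpose
solves the same equation. The definition of $K$ now reads
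$SK^\top=\Sx(\Sy)^\top+\Lx R$, which is \eqref{eq:gain}. It also shows that the right
sides of \eqref{eq:R} and \eqref{eq:lyap} both equal
$\Ly R+R(\Ly)^\top+\Sy(\Sy)^\top-KSK^\top$.

If $p'=-F^\top p$, then \eqref{eq:lyap} gives $(p\cdot Rp)'=|N^\top p|^2\ge0$. Since
$p(0)\mapsto p(t)$ is a linear bijection, $R$ stays positive semidefinite, and stays
positive definite if it starts so. Consequently
$(\tr R)'\le2|\Ly|\tr R+\tr\Sy(\Sy)^\top$, and Gr\"onwall's inequality excludes blow-up.

Equation \eqref{eq:mu} reads $\rd\mu=(F\mu+f^y-Kf^x)\,\rd t+K\,\rd x$. The integral
$\int K\,\rd x$ is adapted to $\{\cF^x_t\}$, because both its integrand and its integrator
are functionals of the past of $x$. So (L) gives a unique solution, adapted to
$\{\cF^x_t\}$. Subtracting \eqref{eq:mu} from \eqref{eq:y} and using \eqref{eq:x} gives
\eqref{eq:err}.
\end{proof}

The second lemma is the usual Girsanov argument for uniqueness in law (compare
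\cite[Proposition 5.3.10]{KS}), with a stopping time included. Call a Borel map $\tau$
from a space of continuous paths to $[0,T]$ a \emph{stopping rule} if $\tau(w)=\tau(z)$
whenever $w=z$ on $[0,\tau(z)]$. For a nonanticipative functional $h$ that is square
integrable along every path, the maps
\[
\tau^h_n=T\wedge\inf\Big\{t:\int_0^t|h|^2\,\rd s\ge n\Big\}
\]
are stopping rules, and every path has $\tau^h_n=T$ for all large $n$.

\begin{lem}[\textbf{Uniqueness in Law}]\label{lem:unique}
Let $\tau$ be a stopping rule on $\cC$. Suppose that a continuous adapted pair $(x,y)$, on
any stochastic basis and with any Wiener process, satisfies \eqref{eq:x}--\eqref{eq:y} on
$[0,\tau(x)]$. Then, for each Borel set $H\subset\cC$, the probability
$\PP(x\in H,\ \tau(x)=T)$ depends only on the law of $(x(0),y(0))$.
\end{lem}

\begin{proof}
Put $u=(\Sx)^\top S^{-1}(\Lx y+f^x)$ and $\sigma_n=\tau\wedge\tau^u_n$, both regarded as
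functionals of the pair of paths. By (G), the process
$V=W+\int_0^{\cdot\wedge\sigma_n}u\,\rd t$ is a Wiener process under a measure $\QQ$ that
agrees with $\PP$ on $\cF_0$, and
\[
\frac{\rd\PP}{\rd\QQ}
=\exp\Big(\int_0^{\sigma_n}u\cdot\rd V-\frac12\int_0^{\sigma_n}|u|^2\,\rd t\Big).
\]
Up to time $\sigma_n$, the equations become
\[
\rd x=\Sx\,\rd V,\qquad \rd y=(Ay+f^y-Cf^x)\,\rd t+\Sy\,\rd V.
\]
The first is closed in $x$, and the second is linear in $y$. By (I) and (L), this system
has a solution $(X,Y)$ on $[0,T]$ that agrees with $(x,y)$ up to $\sigma_n$, and the
$\QQ$-law of $(X,Y,V)$ depends only on the initial law. As $\sigma_n$ is a stopping rule,
$\sigma_n(X,Y)=\sigma_n(x,y)$. Therefore
\[
\PP(x\in H,\ \sigma_n=T)=\EE_\QQ\Big[\mathbf 1_{\{X\in H,\ \sigma_n(X,Y)=T\}}
\exp\Big(\int_0^Tu(X,Y)\cdot\rd V-\frac12\int_0^T|u(X,Y)|^2\,\rd t\Big)\Big]
\]
depends only on the initial law. The events $\{\sigma_n=T\}$ increase to
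$\{\tau(x)=T\}$.
\end{proof}

The third lemma is the central one. It shifts the hidden state by $\eta$ and the noise by
$\int h\,\rd t$.

\begin{lem}[\textbf{Unobservable Shifts}]\label{lem:shift}
Let $p_0\in\RR^l$. Let $\eta$ and $h$ be nonanticipative functionals such that, along
every path, $\eta$ is absolutely continuous, $h$ is square integrable, and
\begin{equation}\label{eq:shift}
\eta(0)=R_0p_0,\qquad \Lx\eta+\Sx h=0,\qquad \eta'=\Ly\eta+\Sy h.
\end{equation}
Then $\EE[M\mid\cF^x_T]=1$, where
\[
M=\exp\Big(p_0\cdot e(0)+\int_0^Th\cdot\rd W
-\frac12\,p_0\cdot R_0p_0-\frac12\int_0^T|h|^2\,\rd t\Big).
\]
\end{lem}

\begin{proof}
Let $\rho=\exp(p_0\cdot e(0)-\frac12p_0\cdot R_0p_0)$. By (A4), for every
$\theta\in\RR^l$,
\[
\EE\big[\rho\exp\big(\theta\cdot(e(0)-R_0p_0)\big)\,\big|\,x(0)\big]
=\exp\big(\tfrac12\theta\cdot R_0\theta\big).
\]
Thus $\rho$ has mean one, and the law of $(x(0),y(0)-\eta(0))$ under $\rho\,\PP$ is the
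law of $(x(0),y(0))$ under $\PP$.

Write $\tau_n=\tau^h_n(x)$, and let $\QQ_n$ be the measure given by (G) for $\rho$ and
$h\mathbf 1_{[0,\tau_n]}$. Its density equals $M$ on $\{\tau_n=T\}$. Put
$\tilde y=y-\eta$ and $\widetilde W=W-\int_0^{\cdot\wedge\tau_n}h\,\rd t$. By
\eqref{eq:shift}, on $[0,\tau_n]$ we have
\[
\rd x=(\Lx\tilde y+f^x)\,\rd t+\Sx\,\rd\widetilde W,\qquad
\rd\tilde y=(\Ly\tilde y+f^y)\,\rd t+\Sy\,\rd\widetilde W.
\]
So under $\QQ_n$, the pair $(x,\tilde y)$ solves the original system up to $\tau_n$, with
the original initial law. Lemma \ref{lem:unique} gives, for every Borel set
$H\subset\cC$,
\[
\EE\big[M\,\mathbf 1_{\{x\in H,\ \tau_n=T\}}\big]
=\QQ_n(x\in H,\ \tau_n=T)=\PP(x\in H,\ \tau_n=T).
\]
Let $n\to\infty$ and use monotone convergence.
\end{proof}

The last lemma allows the argument of a Laplace transform to depend on the observations.

\begin{lem}[\textbf{A Gaussian Criterion}]\label{lem:laplace}
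Let $Z$ be a random vector in $\RR^d$. Let $\Xi\succeq0$ and $J$ be $\cF^x_T$-measurable
$d\times d$ matrices, with $J$ invertible. Suppose that
\[
\EE\big[\exp\big(Ja\cdot Z-\tfrac12Ja\cdot\Xi Ja\big)\,\big|\,\cF^x_T\big]=1
\qquad\text{for every deterministic }a\in\RR^d.
\]
Then the conditional law of $Z$ given $\cF^x_T$ is almost surely $\cN(0,\Xi)$.
\end{lem}

\begin{proof}
Outside a single null set, the Laplace transform of the conditional law equals
$\exp(\frac12\theta\cdot\Xi\theta)$ at $\theta=Ja$ for all rational $a$. These points are
dense. A Laplace transform is convex, so this one is finite everywhere, and hence
continuous. The equality therefore holds for all $\theta$, which determines the law.
\end{proof}

\subsection{Proof of Theorem \ref{thm:filter}}\label{app:filter}

\begin{proof}
By Lemma \ref{lem:riccati}, it remains to show that $e(t)$ is $\cN(0,R(t))$ given
$\cF^x_t$. Restricting the system to $[0,t]$, we may take $t=T$. For $p_0\in\RR^l$, define
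\[
p'=-F^\top p,\quad p(0)=p_0,\qquad \eta=Rp,\qquad h=N^\top p.
\]
These are nonanticipative, since $p$ is solved forward in time. Identity \eqref{eq:gain}
says that $\Lx\eta+\Sx h=0$. By \eqref{eq:lyap},
\[
\eta'=F\eta+Nh=\Ly\eta+\Sy h-K(\Lx\eta+\Sx h)=\Ly\eta+\Sy h.
\]
So Lemma \ref{lem:shift} applies. By \eqref{eq:err} and \eqref{eq:lyap},
\[
\rd(p\cdot e)=h\cdot\rd W,\qquad (p\cdot Rp)'=|h|^2,
\]
and the conclusion of that lemma reads
\[
\EE\big[\exp\big(p(T)\cdot e(T)-\tfrac12\,p(T)\cdot R(T)p(T)\big)\,\big|\,\cF^x_T\big]=1.
\]
The map $p_0\mapsto p(T)$ is linear, invertible, and $\cF^x_T$-measurable. Lemma
\ref{lem:laplace} finishes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thm:smoother} and \ref{thm:sampler}}
\label{app:smoother}

\begin{proof}
After changing $R_0$ on a null set, we may assume that $R^{-1}$ exists and is continuous
along every path. Put $D=\Sy-C\Sx$. Then $\Sx D^\top=0$, and hence
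\begin{equation}\label{eq:D}
ND^\top=DD^\top=\Sy D^\top=B.
\end{equation}
In particular, $B\succeq0$. Define
\[
\zeta(t)=\int_0^tD\,\rd W-\int_0^tBR^{-1}e\,\rd s.
\]

\emph{The conditional law of $(e(T),\zeta)$.} Fix a partition $0=t_0<\dots<t_n=T$ and
vectors $p_0,q_1,\dots,q_n\in\RR^l$. Let $q=q_j$ on $(t_{j-1},t_j]$, and define
\[
p'=-F^\top p+R^{-1}Bq,\quad p(0)=p_0,\qquad \eta=Rp,\qquad h=N^\top p+D^\top q.
\]
By \eqref{eq:gain} and $\Sx D^\top=0$, we again have $\Lx\eta+\Sx h=0$. By
\eqref{eq:lyap} and \eqref{eq:D},
\[
\eta'=FRp+NN^\top p+Bq=F\eta+Nh=\Ly\eta+\Sy h,
\]
so Lemma \ref{lem:shift} applies. This time
\[
\rd(p\cdot e)+q\cdot\rd\zeta=h\cdot\rd W,\qquad
(p\cdot Rp)'+q\cdot Bq=|N^\top p|^2+2p\cdot Bq+q\cdot Bq=|h|^2.
\]
With $\zeta_j=\zeta(t_j)-\zeta(t_{j-1})$ and $B_j=\int_{t_{j-1}}^{t_j}B\,\rd t$, the
density in that lemma is therefore
\[
M=\exp\Big(p(T)\cdot e(T)-\tfrac12\,p(T)\cdot R(T)p(T)
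+\sum_{j=1}^n\big(q_j\cdot\zeta_j-\tfrac12\,q_j\cdot B_jq_j\big)\Big).
\]
The linear map $(p_0,q_1,\dots,q_n)\mapsto(p(T),q_1,\dots,q_n)$ is $\cF^x_T$-measurable
and block triangular with invertible diagonal blocks. By Lemma \ref{lem:laplace}, given
$\cF^x_T$, the vectors $e(T),\zeta_1,\dots,\zeta_n$ are independent centered Gaussians
with covariances $R(T),B_1,\dots,B_n$. Since $\zeta$ is continuous, the dyadic partitions
determine its law. Hence, given $\cF^x_T$, the pairs
\begin{equation}\label{eq:pairs}
\Big(y(T),\ \big(\zeta(t)-\zeta(T)\big)_{t\le T}\Big)
\quad\text{and}\quad
\Big(\mu(T)+R(T)^{1/2}\xi,\
\Big(\int_0^{T-t}B(T-r,x)^{1/2}\,\rd\widehat W(r)\Big)_{t\le T}\Big)
\end{equation}
have the same law.

\emph{The backward equation.} Equations \eqref{eq:x}--\eqref{eq:y} give
$\rd y-C\,\rd x=(Ay+f^y-Cf^x)\,\rd t+D\,\rd W$. By the definition of $\zeta$, this is
\begin{equation}\label{eq:back}
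\rd y=Gy\,\rd t+\rd g+\rd\zeta,\qquad
G=A+BR^{-1},\quad \rd g=(f^y-Cf^x-BR^{-1}\mu)\,\rd t+C\,\rd x.
\end{equation}
The functions $G$ and $g$ are $\cF^x_T$-measurable, so they are fixed once we condition.
By (L), solving \eqref{eq:back} backward from $T$ expresses $y$ as a continuous affine
function of the first pair in \eqref{eq:pairs}. The same function of the second pair is
the solution $\hat y$ of \eqref{eq:sampler}. This proves Theorem \ref{thm:sampler}.

Given $\cF^x_T$, the process $\hat y$ solves a linear equation in the reversed time
$r=T-t$, with deterministic coefficients and an independent Gaussian starting value. It is
therefore Gaussian. Its mean solves $\rd\mus=G\mus\,\rd t+\rd g$ with $\mus(T)=\mu(T)$,
which is \eqref{eq:mus}. Its centered part $\varphi(r)=\hat y(T-r)-\mus(T-r)$ solves
$\rd\varphi=-G\varphi\,\rd r+B^{1/2}\rd\widehat W$, with coefficients evaluated at $T-r$.
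By It\^o's product rule, its covariance starts at $R(T)$ and has $r$-derivative
$-G\Rs-\Rs G^\top+B$, which is \eqref{eq:Rs}. Both equations are linear, so (L) gives
uniqueness. This proves Theorem \ref{thm:smoother}.
\end{proof}

\end{document}
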